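# Nonconvex Big-Data Optimization over Digraphs: How Much Can Block Communications Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on a fixed strongly connected digraph that seek an $\epsilon$-stationary point of an average of smooth nonconvex costs. The variable has $B$ blocks, and each agent broadcasts one block's worth of data per round. We bound the best possible speed-up over full-vector gradient descent when $B\ge N^3$, $\epsilon$ is small, and the dimension is large compared with $\epsilon^{-2}$. Let $\kappa$ be the harmonic mean of the pairwise vertex connectivities, and $\rho$ the harmonic mean of the rates at which agents can gather data from the whole network. Up to logarithmic factors, the speed-up on every digraph lies between $\sqrt{\min\{N,\kappa\rho\}}$ and $\sqrt{\min\{N,\rho^2\}}$. Both ends are attained, by two digraphs with the same degrees and the same connectivity between every ordered pair of agents. Hence the worst case is governed by the geometric mean of $\kappa$ and $\rho$, and connectivity does not determine the complexity of a directed network. The impossibility results allow arbitrary encodings and unlimited local computation. The algorithms use knowledge of the graph and shared randomness.

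## I. Introduction

A network of $N$ agents has to find a stationary point of
$$\min_{x\in\mathbb R^n}\ U(x)\triangleq f(x)+r^+(x)-r^-(x),\qquad f\triangleq\frac1N\sum_{i=1}^N f_i .\tag{P}$$
The smooth, possibly nonconvex cost $f_i$ is private to agent $i$. The convex functions $r^\pm$ are public and encode regularizers and constraints. The variable consists of $B$ blocks of $d$ entries, so $n=dB$. In each round, an agent can broadcast one block's worth of data to its out-neighbors in a digraph $\mathcal G$.

Notarnicola, Sun, Scutari and Notarstefano [1], [2] proposed Block-SONATA for this setting and proved its asymptotic convergence. In their experiments, the number of rounds divided by $B$ fell as $B$ grew, so splitting the variable saved communication. We ask how large this saving can be on a given digraph.

Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $K\triangleq L\Delta/\epsilon^2$. For $B\ge N$, gradient descent with full vectors pipelined along spanning trees takes $O(BK)$ rounds. If the best protocol takes $R^*(\mathcal G)$ rounds, we call $\Gamma(\mathcal G)\triangleq BK/R^*(\mathcal G)$ the *gain* of the network.

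Earlier results concern other networks or restricted algorithms. With a server whose broadcasts are free, compressing gradient differences reduces the uploads by a factor $\sqrt N$ [3]. Lower bounds on the downloads are known for particular families of compressors [4], [5]. Closest to our question, Tyurin [6] expresses optimal running times through minimum cuts. His links are bidirectional, and his lower bounds cover zero-respecting methods with data-independent sparsifiers; he leaves the removal of these algorithmic restrictions open. None of these results determines the gain when links are one-way, as they are in [1].

In a digraph, an agent may hear many others while few hear it. We measure the two effects by a gathering rate $\rho$ and a connectivity $\kappa\le2\rho$. In the large-scale regime of Assumption 2, and up to logarithmic factors, we prove that every strongly connected digraph satisfies
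$$\sqrt{\min\{N,\kappa\rho\}}\ \lesssim\ \Gamma(\mathcal G)\ \lesssim\ \sqrt{\min\{N,\rho^2\}}.\tag{1}$$
The two sides agree when $\kappa$ and $\rho$ are comparable, as on undirected graphs. Our subject is the directed case $\kappa\ll\rho$, where the following hold.

- The gain can far exceed the connectivity. It can be of order $\sqrt N$ although half of the agents have a single out-neighbor.
- The left side of (1) is attained, so it is the minimax gain for given $\kappa$ and $\rho$.
- The right side is attained by a digraph with the same degrees and pairwise connectivities. Changing only which two relays hear each agent can raise the gain from $N^{1/4}$ to $N^{1/2}$.

The last effect comes from a tracking scheme that sends a sparsified signal along one tree and its residual along another. The two errors multiply, and the network behaves as if it had one relay for each *pair* of relays.

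## II. Problem Setup

**Assumption 1 (On the costs).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$, and $\|\nabla f_i(0)\|^2\le NL\Delta$. The function $r^+$ is proper, closed and convex, and $r^-$ is convex and differentiable on $\mathbb R^n$. Finally, $U(0)-\inf U\le\Delta$.

The bound at the origin only serves to keep the transmitted numbers short. Define
$$\hat x(x,y)\triangleq\arg\min_z\Big\{r^+(z)+\langle y-\nabla r^-(x),z-x\rangle+\tfrac L2\|z-x\|^2\Big\},\qquad J(x)\triangleq L\|\hat x(x,\nabla f(x))-x\|.$$
A point is $\epsilon$-stationary if $J(x)\le\epsilon$. When $r^\pm=0$, we have $J=\|\nabla f\|$.

*On the protocols:* The digraph $\mathcal G$ on $[N]=\{1,\dots,N\}$ is strongly connected and known to all agents. In each round, every agent broadcasts $d$ words of $w$ bits. The message is any measurable function of the agent's cost, the messages it has heard, and shared randomness. We let $R^*(\mathcal G)$ be the least number of rounds after which a designated agent outputs an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumption 1.

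**Assumption 2 (Big-data regime).** For a sufficiently large absolute constant $C_0$,
$$N\ge6,\qquad B\ge N^3,\qquad K\ge C_0N,\qquad w=\lceil C_0\log_2n\rceil,\qquad n\ge wK.$$

Both assumptions are in force throughout. The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\log n$.

*On the network parameters:* Let $\kappa_{ij}$ be the largest number of internally vertex-disjoint paths from $i$ to $j$, with $\kappa_{jj}=N$. An *exit* of a set $S$ is an agent of $S$ with an out-neighbor outside $S$. Let $\mathrm{ex}(S)$ be the number of exits, and define
$$\rho_j\triangleq\min_{\emptyset\ne S\not\ni j}\frac{N\,\mathrm{ex}(S)}{|S|}\in[1,N],\qquad \frac1\rho\triangleq\frac1N\sum_j\frac1{\rho_j},\qquad\frac1\kappa\triangleq\frac1{N^2}\sum_{i,j}\frac1{\kappa_{ij}}.$$
Thus $\rho_j$ is the cut-set bound on the rate at which $j$ can collect data spread evenly over the network.

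**Lemma 1.** We always have $\kappa\le2\rho$. If $\mathcal G$ is undirected, then also $\rho\le4\kappa$.

*Proof.* Let $S$ attain $\rho_j$. Every non-exit $i\in S$ has $\kappa_{ij}\le\mathrm{ex}(S)$, so $\frac1N\sum_i1/\kappa_{ij}\ge1/\rho_j-1/N$. Average over $j$ and use $\kappa\le N$.

In an undirected graph, Menger's theorem gives, for $i\neq j$, a set of at most $N/2$ agents that contains $i$ or $j$ and has at most $\kappa_{ij}$ outside neighbors. Its complement shows that $\min\{\rho_i,\rho_j\}\le2\kappa_{ij}$. Hence $1/\kappa_{ij}\le2/\rho_i+2/\rho_j$, which also holds for $i=j$. Now average. ∎

We need one more parameter. The *branches* of a spanning in-tree rooted at $j$ are the subtrees hanging from $j$. Given two such trees, a *cell* is a nonempty intersection of a branch of the first with a branch of the second. Set
$$\Phi_j\triangleq\min_{\text{two trees}}\ \sum_{\text{cells}}\big(|\text{cell}|/N\big)^2,\qquad\Phi\triangleq\frac1N\sum_j\Phi_j.$$

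`Relay networks:` Take $m\le N/2$ *relays* and $N-m$ *devices*. Every agent hears every relay. Each device is heard by exactly $k$ relays and by nobody else, and all relays hear equally many devices.

Here $\kappa_{ij}=k$ if $i\neq j$ is a device, and $\kappa_{ij}$ is the in-degree of $j$ if $i\ne j$ is a relay. So the degrees and the connectivities do not depend on the wiring, and $k\le\kappa\le4k$.

If $S\not\ni j$ contains $a$ relays, they are all exits, and at most $a(N/m-1)$ devices of $S$ are not exits. Hence $\rho_j\ge m$. For a device $j$, the choice $S=[N]\setminus\{j\}$ gives $\rho_j\le2m$. Thus $m\le\rho\le4m$.

## III. Algorithmic Design

We first build a scheme that averages signals in a fraction of the time needed to send one of them, and then use it to track gradients. All transmitted numbers will be integers of size $n^{O(1)}$ in suitable units. We identify them with elements of a prime field $\mathbb F$ with $2^{w-1}<|\mathbb F|\le2^w$.

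### A. Routing and coding

We use the confluent flow theorem of Chen et al. [7]. Consider a digraph with node demands and $k$ sinks. Suppose the demands can be routed to the sinks so that each node carries at most $\beta$, counting its own demand. Then they can be routed along vertex-disjoint in-trees rooted at the sinks, with each node carrying at most $(1+\ln k)\beta$.

**Lemma 2.** For every $j$, there are paths to $j$, one from each other agent, that use each agent $i\ne j$ at most $\lceil N/\rho_j\rceil$ times. There is also a spanning in-tree rooted at $j$ whose branches have at most $2(1+\ln N)N/\rho_j$ agents each.

*Proof.* Give each $i\ne j$ unit supply and capacity $\lceil N/\rho_j\rceil$. If a vertex set $Z$ cuts off from $j$ exactly the set $S\supseteq Z$, then $Z$ contains the exits of $S$, so $|S|\le|Z|N/\rho_j$. The integral max-flow min-cut theorem gives the paths. Stop each path at its first in-neighbor of $j$, and apply [7] with these in-neighbors as sinks. ∎

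The next lemma is the algebraic network coding argument of [8], together with its version for sums [9].

**Lemma 3.** Fix a set of broadcast slots spanning $O(B)$ rounds.

1. Suppose $B$ blocks are spread over the agents, and each of several receivers, taken alone, could obtain all of them by forwarding. Then all these receivers can obtain them simultaneously.
2. Suppose several agents hold lists of blocks of equal length at most $B$, and each, taken alone, could forward its list to $j$. Then $j$ can obtain the sum of the lists.

*Proof.* In each slot, let the sender broadcast a linear combination of the blocks it holds or has heard. Let each receiver output as many linear combinations as it wants blocks. Treat all coefficients as indeterminates.

We obtain at most $N$ square transfer matrices, one per receiver in case 1 and one per source in case 2. Their determinants have degree $O(B^2)$, and they are nonzero polynomials because forwarding is one choice of the coefficients. Since $|\mathbb F|$ exceeds the degree of their product, some choice makes all the matrices invertible. In case 1, each receiver applies its inverse. In case 2, each source applies its inverse before sending. ∎

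The *core* $\mathcal H\triangleq\{j:\rho_j\ge\rho/2\}$ contains at least $N/2$ agents, by Markov's inequality. Split the blocks into $|\mathcal H|$ *chunks* of at most $B'=\lceil2B/N\rceil$ blocks, and let $1\le k\le\sqrt N$.

Suppose each core agent holds one chunk. A single receiver with $\rho_j\ge k/2$ can obtain all chunks by pipelining along the paths of Lemma 2, in $B'+N$ frames of $\lceil2N/k\rceil$ rounds. By Lemma 3, *all* such receivers can obtain all chunks in $O(B/k)$ rounds. We call this *dissemination at rate $k$*.

### B. Signal averaging via block communications

Put
$$\nu\triangleq\min\Big\{\frac1N+\frac{8(1+\ln N)}{\kappa\rho},\ 2\Phi\Big\}.$$

**Proposition 4.** Let agent $i$ hold a signal $u_i\in\mathbb Z^n$ with entries of size $n^{O(1)}$, and let $1\le k\le\min\{\sqrt N,\rho\}$ be an integer. In $O(B/k)$ rounds, with each agent reading $O(B/k)$ blocks of its signal, the core can obtain a common estimate $\mathsf A_k(u)$ such that
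$$\mathbb E\Big\|\mathsf A_k(u)-\frac1N\sum_iu_i\Big\|^2\le k^2\nu\max_i\|u_i\|^2 .$$
The estimate is exact when $k=1$.

*Proof.* Assign the chunks to the core agents by a uniformly random cyclic shift. One after another, each core agent $j$ estimates the average on its chunk in $O(B'/k)$ rounds. The results are then disseminated at rate $k$.

Fix $j$, and restrict all signals to its chunk. Split the chunk into $k$ parts of at most $\lceil B'/k\rceil$ blocks. A *selector* $Q$ keeps one uniformly random part, multiplies it by $k$, and zeroes the rest. Thus $\mathbb EQ=I$ and $\mathbb E(I-Q)^2=(k-1)I$. Distinct selectors are independent. Agent $j$ adds its own signal exactly. We give two schemes, each with mean squared error at most $k^2\sum_ic_{ij}\|u_i\|^2$ for suitable $c_{ij}$.

*One tree with coding.* Take the tree of Lemma 2, whose branches have size at most $b=4(1+\ln N)N/\rho$. Each agent with $\kappa_{ij}\ge k$ draws its own selector. The other agents use one common selector per branch. The estimate is $\frac1N\sum_iQ_iu_i$, where $Q_i$ is the selector used by $i$.

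The agents with common selectors pipeline partial sums up their branches, in $\lceil B'/k\rceil+N$ rounds.

Group the agents with their own selectors according to the part they chose. Use frames of $2k$ rounds. In the first $k$ rounds of a frame, each agent serves its own group. In round $k+a$, everybody serves group $a$. A single member of a group can then launch $k$ blocks per frame along its $k$ disjoint paths. By Lemma 3, agent $j$ obtains all $k$ group sums in $O(B'/k+kN)$ rounds. This is $O(B'/k)$, because $B'\ge N^2\ge k^2N$.

The mean squared error is $(k-1)N^{-2}$ times the sum, over the selectors, of $\|\sum u_i\|^2$, where the inner sum runs over the users of that selector. A common selector has at most $b$ users, and each of them has $1\le k/\kappa_{ij}$. By Cauchy–Schwarz, we may take $c_{ij}=N^{-2}(1+b/\kappa_{ij})$.

*Two trees.* Take two trees attaining $\Phi_j$, and give every branch of each tree a selector. Let $Q_i$ and $Q_i'$ be the selectors of the two branches containing $i$. Agent $i$ contributes $Q_iu_i$ to the pipelined sum in the first tree, and $Q_i'(I-Q_i)u_i$ to that in the second. This takes $O(B'/k+N)$ rounds. Adding the two totals and dividing by $N$ gives an estimate with error
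$$-\frac1N\sum_{i\neq j}(I-Q_i')(I-Q_i)u_i .$$
Two different cells differ in at least one selector, and the corresponding factor has mean zero. Their contributions are therefore uncorrelated, and the mean squared error is
$$\frac{(k-1)^2}{N^2}\sum_{\text{cells}}\Big\|\sum_{i\in\text{cell}}u_i\Big\|^2 .$$
So we may take $c_{ij}=N^{-2}|\text{cell of }i|$.

Each chunk goes to a uniformly random core agent. Hence the total mean squared error is at most $k^2\max_i\|u_i\|^2\cdot|\mathcal H|^{-1}\sum_{j\in\mathcal H}\sum_ic_{ij}$. Since $|\mathcal H|\ge N/2$, the last factor is at most the first entry of $\nu$ for the first scheme, and at most the second entry for the second scheme. Use the better one. ∎

Compressing a residual is a familiar device; see [10]. Here its purpose is to decorrelate agents that share a bottleneck in one tree but not in the other.

### C. Multiscale gradient tracking

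The two-tree variance grows like $k^2$, so a long sum of estimated gradient differences, as in [3], would be too noisy. We arrange the differences dyadically instead, as in the binary counters of [11].

Let $\bar h$ be the largest integer with $2^{\bar h}\le\max\{1,\min\{\sqrt N,\rho,\nu^{-1/2}\}\}$, and set
$$\delta=\frac{\epsilon}{108L(1+\bar h)},\qquad t_{\max}=\Big\lceil\frac{12\Delta}{\delta\epsilon}\Big\rceil .$$
Let $[x]$ be $x$ rounded to the grid of mesh $\delta/\sqrt n$. Let $g_i(x)$ be $\nabla f_i([x])$ rounded to the grid of mesh $L\delta/\sqrt n$. Then $\|g_i(x)-\nabla f_i(x)\|\le L\delta$. Proposition 4 is applied in units of the latter mesh.

> **Algorithm 1.** Set $x^0=0$. For $t=0,\dots,t_{\max}-1$, let $h\le\bar h$ be the largest integer with $2^h\mid t$, and let $k=2^{\bar h-h}$.
>
> **Dissemination:** The core sends $[x^t]$ at rate $k$. Agents with $\rho_i\ge k/2$ are *active*.
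>
> **Gradient tracking:** If $k=1$, set $y^t=\frac1N\sum_ig_i(x^t)$. Otherwise let $t'=t-2^h$ and set $y^t=y^{t'}+\mathsf A_k(u)$, where $u_i=g_i(x^t)-g_i(x^{t'})$ for active agents and $u_i=0$ for the others.
>
> **Local optimization:** The core sets $\tilde x^t=\hat x(x^t,y^t)$ and $x^{t+1}=x^t+\gamma^t(\tilde x^t-x^t)$, where $\gamma^t=\min\{1,\delta/\|\tilde x^t-x^t\|\}$.
>
> A core agent outputs one of $x^0,\dots,x^{t_{\max}-1}$, chosen uniformly.

An agent that is active at $t$ was also active at $t'$, because $k$ was smaller then. So the algorithm is well defined.

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $2/3$. It can be run with at most one block-gradient evaluation per agent per round, and its number of rounds is at most
$$C\,BK\log^2N\,\Big(\frac1{\sqrt N}+\min\Big\{\sqrt{\frac{\log N}{\kappa\rho}},\ \frac1\rho+\sqrt\Phi\Big\}\Big).$$

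*Proof.* Every step has length at most $\delta$. Hence all transmitted integers have size $n^{O(1)}$, and $\|g_i(x^t)-g_i(x^{t'})\|\le3L\delta2^h$.

Consider a tracking update with $k>1$. By Proposition 4, its estimation error has expected norm at most $3L\delta2^hk\sqrt\nu\le3L\delta$. The fraction of inactive agents is at most $k/\rho$, so omitting them adds at most $3L\delta2^hk/\rho\le3L\delta$. Each $y^t$ is obtained from an exact average by at most $\bar h$ such updates. Therefore $e^t\triangleq\|y^t-\nabla f(x^t)\|$ satisfies
$$\mathbb Ee^t\le L\delta(1+6\bar h).$$

Let $a=\|\tilde x^t-x^t\|$. Optimality of $\tilde x^t$ gives
$$\langle y^t-\nabla r^-(x^t),\tilde x^t-x^t\rangle+r^+(\tilde x^t)-r^+(x^t)\le-La^2 .$$
By smoothness of $f$ and convexity of $r^\pm$,
$$U(x^t)-U(x^{t+1})\ge\tfrac L2a\min\{a,\delta\}-\delta e^t\ge\delta\big(\tfrac L2a-\tfrac L8\delta-e^t\big).$$
Nonexpansiveness of the proximal map gives $J(x^t)\le La+e^t$. Summing over $t$,
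$$\frac1{t_{\max}}\sum_t\mathbb EJ(x^t)\le\frac{2\Delta}{\delta t_{\max}}+18L\delta(1+\bar h)\le\frac\epsilon3 .$$
Markov's inequality gives the success probability.

At most $1+t_{\max}2^{-h}$ iterations have level $h$. Each takes $O(B2^{h-\bar h})$ rounds, and as many block-gradient evaluations per agent. Since $t_{\max}=O(K(1+\bar h))$, the total is $O(BK(1+\bar h)^22^{-\bar h})$. Finally, $2^{-\bar h}\le2(N^{-1/2}+\rho^{-1}+\sqrt\nu)$, and $\rho^{-1}\le\sqrt{2/(\kappa\rho)}$ by Lemma 1. ∎

This proves the left side of (1). For example, the relay network with $k=1$ and $m=N/2$ has gain $\sqrt N$ up to logarithmic factors, although every device has one out-neighbor.

## IV. Limits of Block Communications

The two directions of communication create different obstacles. Agents that hear little slow the network in proportion to their total weight. Clusters that are poorly heard slow it in proportion to the Euclidean norm of their weights.

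**Theorem 6.** Under Assumptions 1 and 2, the following hold, already for $r^\pm=0$.

(a) Let $S_1,S_2,\dots$ be disjoint nonempty sets of total size at most $N/2$, each with at most $k$ exits. Then
$$R^*(\mathcal G)\ge c\,\frac{BK}{wk}\Big(\sum_j(|S_j|/N)^2\Big)^{1/2}.$$

(b) Let $S$, with $1\le|S|\le N/2$, be a union of sets each of which has at most $k$ in-neighbors outside itself. Then
$$R^*(\mathcal G)\ge c\,\frac{BK}{wk}\cdot\frac{|S|}N .$$

The proof is in the Appendix. It gives the right side of (1).

**Corollary 7.** Under Assumptions 1 and 2, every strongly connected digraph satisfies
$$R^*(\mathcal G)\ge c\,\frac{BK}w\Big(\frac1{\sqrt N}+\frac1{\rho\log N}\Big).$$

*Proof.* Part (a) with $\lfloor N/2\rfloor$ singletons gives the first term.

Number the agents so that $\rho_1\le\dots\le\rho_N$. Some $m$ satisfies $m/(N\rho_m)\ge1/((1+\ln N)\rho)$, since otherwise summing $1/(N\rho_m)$ over $m$ would give $1/\rho<1/\rho$. For $j\le m$, let $S_j$ attain $\rho_j$.

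If some $|S_j|\le N/2$, part (a) for this single set gives $R^*\ge cBK/(w\rho_m)$, which suffices. Otherwise, the complement of each $S_j$ contains $j$, has fewer than $N/2$ agents, and has at most $\rho_m$ outside in-neighbors. Some union of these complements has size between $\min\{m,N/4\}$ and $N/2$: take one of size at least $N/4$ if there is one, and otherwise add them one at a time. Apply part (b). ∎

## V. Two Extreme Topologies

We now show that neither side of (1) can be improved beyond logarithmic factors.

**Theorem 8.** Let Assumptions 1 and 2 hold. Let $k$ be even, with $k\mid m$, $m\mid N$ and $2k\le m\le N/2$. There are digraphs $\mathcal G_1,\mathcal G_2$ on $[N]$ with the same in-degrees, out-degrees and connectivities $\kappa_{ij}$, both with $\kappa=\Theta(k)$ and $\rho=\Theta(m)$, such that
$$\Gamma(\mathcal G_1)=\tilde\Theta\big(\sqrt{\min\{N,km\}}\big),\qquad\Gamma(\mathcal G_2)=\tilde\Theta\big(\sqrt{\min\{N,m^2\}}\big).$$
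In particular, the worst-case number of rounds over all strongly connected digraphs on $[N]$ with $\kappa\ge k$ and $\rho\ge m$ is $\tilde\Theta\big(BK/\sqrt{\min\{N,km\}}\big)$.

*Proof.* Both digraphs are relay networks, so the claims about degrees and parameters were checked in Section II.

*Clustered wiring.* In $\mathcal G_1$, split the relays into $m/k$ groups of size $k$, and let each device be heard by one group. A group together with its devices has $Nk/m$ agents and $k$ exits. Theorem 6(a), applied to $\lfloor m/(2k)\rfloor$ of these sets, gives $R^*\ge cBK/(w\sqrt{km})$. Corollary 7 supplies the term in $\sqrt N$, and Theorem 5 matches both terms. Since Theorem 5 applies to every digraph, the last claim follows.

*Crossed wiring.* In $\mathcal G_2$, split the relays into two halves, each indexed by the residues modulo $m/2$. Split each half into groups of size $k/2$. Number the devices from $0$. To device $a+(m/2)b$, where $0\le a<m/2$, assign relay $a$ of the first half and relay $a+b$ of the second. The device is heard by the two groups containing these relays. All relays then hear equally many devices, and each pair of relays is assigned at most $1+4N/m^2$ times.

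For any root $j$, make all other relays children of $j$. Attach each device other than $j$ to its first assigned relay in one tree, and to its second in the other. Every cell has at most $1+4N/m^2$ agents, so $\Phi\le1/N+4/m^2$. The second bound of Theorem 5 now matches Corollary 7. ∎

Taking $k=2$ and $m=\sqrt N$ gives the gains $N^{1/4}$ and $N^{1/2}$ announced in the Introduction. By (1), no gap between digraphs with comparable $\rho$ can be more than quadratic, up to logarithmic factors.

## VI. Conclusion

In the regime of Assumption 2, we determined the worst and the best gain of block communications for given connectivity and gathering rate, up to logarithmic factors. On digraphs, the gain also depends on how the agents' routes overlap, which pairwise connectivities do not record.

We have not found a formula for the gain of each individual digraph. Theorem 8 shows that such a formula must use finer information. It also remains open whether the rates of Theorem 5 can be reached with few blocks, or with the uncoordinated updates of [1].

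## Appendix: Proof of Theorem 6

We encode a sequence of communication problems in one smooth function. The stages form a chain as in [12], but they reuse one long vector of variables. Communication lower bounds for local search appear in [13]. Spreading a weak signal over many noisy components is used for oracle lower bounds in [14].

We may assume $R\le BK$, where $R$ is the number of rounds. All broadcasts, together with the short announcements added below, then have at most $n^3$ bits. We write $o(1)$ for quantities that are uniformly small once $C_0$, and hence $n$, is large.

### A. The hard function

Let $M=n^8$ and $q=\lceil8\ln M\rceil$. A spherical cap of Euclidean radius $1$ in $\mathbb R^q$ has measure at most $e^{-q/8}$. So there are unit vectors $e_1,\dots,e_M\in\mathbb R^q$ at mutual distance at least $1$.

For $T\le K$, write $x=(v,z_1,\dots,z_T,s_1,\dots,s_T)$, with $z_t\in\mathbb R^q$, $s_t\in\mathbb R$ and $v\in\mathbb R^{n'}$. By Assumption 2, $n'\ge n/2$. Set $z_0=e_1$.

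Stage $t$ has the following data:

- a *pointer table* $P_t:[M]\to\mathbb R^{n'}$;
- a *dictionary* $\mathcal D_t$, which is a list of pairs $(p,\omega)\in\mathbb R^{n'}\times[M]$;
- two sets $X_t,Y_t\subseteq[M]$.

The data are *valid* if $\|P_t(\omega)\|\le2$, the points of each dictionary are at mutual distance at least $1$, and there are *keys* $\omega_0=1,\omega_1,\dots,\omega_T$ such that, for every $t\ge1$,
$$X_t\cap Y_t=\{\omega_t\},\qquad\mathcal D_t\text{ contains some }(p,\omega_t)\text{ with }\|p-P_t(\omega_{t-1})\|\le\tfrac18 .$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$, equals $0$ on $[\frac13,\infty)$, and has $\psi'<0$ in between. Let $\mathrm{sat}$ be a smooth, bounded, $1$-Lipschitz radial map that is the identity on the ball of radius $3$, with second derivatives bounded independently of the dimension. Define
$$\bar P_t(z)=\sum_\omega\psi(\|z-e_\omega\|)P_t(\omega),\qquad\bar D_t(v)=\sum_{(p,\omega)\in\mathcal D_t}\psi(\|v-p\|)e_\omega,$$
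$$V_t(z)=\sum_\omega\psi(2\|z-e_\omega\|)\big(1_{X_t}(\omega)+1_{Y_t}(\omega)\big),\qquad\chi_t(s)=\psi(s_t)\,\psi\Big(\sum_{j<t}(1-s_j)_+^2\Big).$$
In each of the first three sums, the terms have disjoint supports. The gates $\chi_1,\dots,\chi_T$ also have disjoint supports, because $s_t\le\frac13$ implies $(1-s_t)^2>\frac13$. For a small absolute constant $\lambda>0$, let
$$\begin{aligned}F(x)={}&\frac\lambda2\|v\|^2+\sum_t\Big[\frac{\lambda^2}2\|z_t\|^2+\frac{\operatorname{dist}(s_t,[0,1])^2}{2\lambda^3}+\mathrm{sat}(s_t)\big(\tfrac32-V_t(z_t)\big)\Big]\\&-\sum_t\chi_t(s)\Big[\lambda\langle\mathrm{sat}(v),\bar P_t(z_{t-1})\rangle+\lambda^2\langle\mathrm{sat}(z_t),\bar D_t(v)\rangle\Big].\end{aligned}$$

**Lemma 9.** If the data are valid and $\|\nabla F(x)\|\le\lambda^3$, then $\|z_t-e_{\omega_t}\|<\frac16$ for all $t$.

*Proof.* The constants in $O(\cdot)$ do not depend on $\lambda$. The second line of $F$ has gradient $O(\lambda)$. The derivative in $s_t$ therefore forces $\operatorname{dist}(s_t,[0,1])=O(\lambda^3)$, and it gives two implications:

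- If $s_t\ge0$, then $V_t(z_t)\ge\frac32-O(\lambda)>1$, so $\|z_t-e_{\omega_t}\|<\frac16$.
- If $s_t\le1$, then $V_t(z_t)\le\frac32+O(\lambda)<2$, so $\|z_t-e_{\omega_t}\|>\frac18$.

If $s_t\in[0,1]$, then $V_t(z_t)=\frac32+O(\lambda)$, so $\|\nabla V_t(z_t)\|\ge c$. The derivative in $z_t$ then gives $s_t=O(\lambda)$.

It suffices to show that every $s_t$ exceeds $1$. Otherwise, take the first $t$ with $s_t\le1$. Then $s_t<\frac14$, so near $x$ we have $\chi_t=1$ and all other gates vanish. Also $\bar P_t(z_{t-1})=P_t(\omega_{t-1})$.

The derivative in $v$ first gives $\|v\|\le2+O(\lambda)$, and then $v=P_t(\omega_{t-1})+O(\lambda)$. Hence $\bar D_t(v)=e_{\omega_t}$. The derivative in $z_t$ now reads
$$\lambda^2\big(z_t-D\mathrm{sat}(z_t)^\top e_{\omega_t}\big)-s_t\nabla V_t(z_t)=O(\lambda^3).$$
If $s_t<0$, the term $s_t\nabla V_t(z_t)$ is $O(\lambda^3)$, so $\|z_t\|\le1+O(\lambda)$ and $z_t=e_{\omega_t}+O(\lambda)$. If $s_t\ge0$, then $z_t$ is within $\frac16$ of $e_{\omega_t}$, and $-s_t\nabla V_t(z_t)$ is a nonnegative multiple of $z_t-e_{\omega_t}$. Again $z_t=e_{\omega_t}+O(\lambda)$. Both cases contradict the second implication. ∎

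Fix $\lambda$. Write $F=F_0+F_P+F_D+F_X+F_Y$, where $F_0$ is public, each other term depends only on the indicated data, and $F_P$ is linear in $P$. By the disjointness of supports, each term has an $O(1)$-Lipschitz gradient, of norm $O(\sqrt T)$ at the origin. Moreover, $F(0)-\inf F=O(T)$.

Give every agent $F_0$. Give each of $F_D,F_X,F_Y$ to its own group of agents, multiplied by $N$ divided by the size of the group. Give agent $i$ also $F_{P^i}$, where $\frac1N\sum_iP^i=P$. The local costs then average to $F$.

Suppose each group has at least $N/A$ agents and $\|P_t^i(\omega)\|\le A$, where $1\le A\le12N$. The local gradients are then $CA$-Lipschitz. Replace each cost $f_i(x)$ by $\epsilon\ell\lambda^{-3}f_i(x/\ell)$, with $\ell=CA\epsilon/(\lambda^3L)$. The new costs are $L$-smooth, the gap is $O(AT\epsilon^2/L)$, and the squared gradients at the origin are $O(A^2T\epsilon^2)$. Thus Assumption 1 holds with
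$$T=\lfloor cK/A\rfloor\ge2,\tag{2}$$
and every $\epsilon$-stationary point reveals all the keys.

Below, the random data satisfy these requirements with probability $1-o(1)$. We extend the protocol arbitrarily to other data and fix its shared randomness. This gives a deterministic protocol that finds the keys with probability at least $0.6$.

### B. Planting

We simulate the network on a blackboard, where speakers write in a fixed order. The data are generated from independent random *secrets*, which include the keys. Given the secrets, the inputs of different parties are independent, where the holders of $X$ and $Y$ count as one party with two speakers.

The conditional probability of a partial transcript is then a product with one factor per party. Suppose two laws $\mathbb P,\mathbb Q$ differ only in the conditional law of one party's input. Their likelihood ratio $\ell$ on secrets and transcript depends only on that party's two laws, and it changes only when that party writes. Their total variation distance is $\mathbb E_{\mathbb Q}(1-\ell)_+$. We will also use
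$$(1-\ell\ell')_+\le(1-\ell)_++(1-\ell')_+\qquad(\ell,\ell'\ge0).\tag{3}$$

We use two kinds of planting.

- *In a table* of $\Lambda$ i.i.d. entries, overwrite a uniformly random address with a fresh value drawn from the entry distribution.
- *In the sets*, start as follows: for each $\omega\in[M]$, a fair coin selects one of $X_t,Y_t$, and the selected set contains $\omega$ with probability $\frac12$. Then add a uniformly random key to both sets. Here $\Lambda=M$.

**Lemma 10.** Suppose the planted address and value, or the planted key, are secrets used nowhere else. Suppose the transcript $\Pi$ takes at most $2^I$ values once all other data are fixed. Then planting changes the law of the secrets and the transcript by at most $4\sqrt{I/\Lambda}$ in total variation.

*Proof.* Condition on all other secrets and data.

For a table, planting is equivalent to reading the secret value from the unplanted table. The entries are independent, so their mutual informations with $\Pi$ sum to at most $I$. Pinsker's inequality and concavity finish this case.

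For the sets, we follow [15]. Let $I_\omega$ be the information, in nats, that $\Pi$ carries about the two membership bits of $\omega$, given all the coins. Then $\sum_\omega I_\omega\le I$. Fix $\omega$ and the other coins, and let $\Pi_{ab}$ be the law of the transcript when the two bits are $a,b$. Let $\delta_1,\delta_2$ be the distances of $\Pi_{10},\Pi_{01}$ from $\Pi_{00}$. Pinsker's inequality gives $\mathbb E(\delta_1+\delta_2)\le2\sqrt{2I_\omega}$, with the expectation over the other coins.

The two speakers' remaining inputs are now independent. By (3), $\Pi_{11}$ is within $\delta_1+\delta_2$ of $\Pi_{00}$. The unplanted law is within $(\delta_1+\delta_2)/4$ of $\Pi_{00}$. Average over $\omega$. ∎

Set $\eta=4\sqrt{n^3/M}$, so that $T\eta=o(1)$. From now on, $\Lambda=\lceil e^{n'/40}\rceil$ is the length of each dictionary.

### C. Proof of part (a)

Let $\alpha_j=|S_j|/N$ and $\alpha=(\sum_j\alpha_j^2)^{1/2}$. Split the agents outside the clusters $S_j$ into three groups of size at least $N/12$, holding $F_D$, $F_X$ and $F_Y$.

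Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n'}$. The secrets of stage $t$ are $p_t\sim\gamma$, a uniform key $\omega_t$, and a uniform address in $[\Lambda]$. The dictionary has i.i.d. entries $(g/\sqrt{n'},\omega)$, with $g\sim\gamma$ and $\omega$ uniform. The entry $(p_t/\sqrt{n'},\omega_t)$ is planted at the secret address, and $\omega_t$ is planted in the sets.

Cluster $j$ receives
$$W_{jt}=p_t+\sigma_jZ_{jt},\qquad\sigma_j=\frac{\alpha}{16\alpha_j},$$
with independent $Z_{jt}\sim\gamma$. Note that $\sum_j\sigma_j^{-2}=256$. Its agents use the constant tables $P_t^i\equiv\alpha_jW_{jt}/(\alpha^2\sqrt{n'})$, and all other agents use $P^i=0$. Then $P_t\equiv(p_t+Z_t/16)/\sqrt{n'}$, where $Z_t=\sum_j\alpha_jZ_{jt}/\alpha\sim\gamma$.

With probability $1-o(1)$, all of $p_t,Z_t,Z_{jt}$ have norm at most $\frac32\sqrt{n'}$. Two given dictionary points are within distance $1$ with probability at most $e^{-n'/16}$. So the data are valid with probability $1-o(1)$, and (2) applies with $A=12/\alpha$.

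Each cluster and each group is one speaker. The groups write all their broadcasts, and the clusters write those of their exits, one bit at a time. This suffices to simulate the network. The decoded keys are written at the end. Each cluster writes at most $I\triangleq kwdR+T\lceil\log_2M\rceil$ bits.

For a partial transcript $\pi$, let $\mathcal L_\pi(p_1,\dots,p_T)$ be the product of the clusters' factors, and put
$$\xi_t\triangleq\nabla_{p_t}\log\mathcal L_\pi=\sum_j\sigma_j^{-1}\,\mathbb E[Z_{jt}\mid\text{secrets},\pi].$$
This is a martingale along the transcript under the true law $\mathbb P$.

*Step 1: the scores are small in total.* This is a Fisher information bound in the manner of [16]. Given the secrets and the final transcript, the vectors $\mathbf Z_j=(Z_{jt})_t$ are independent across $j$. Their conditional means $m_j$ therefore satisfy $\mathbb E\langle m_j,m_{j'}\rangle=\mathbb E\langle\mathbf Z_j,\mathbf Z_{j'}\rangle=0$ for $j\ne j'$.

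The squared norm of the mean of a law is at most twice its relative entropy with respect to the standard Gaussian. Also, once the other inputs are fixed, the transcript takes at most $2^I$ values. Hence $\mathbb E\|m_j\|^2\le2I$, and at the final time
$$\sum_t\mathbb E\|\xi_t\|^2\le512\,I.\tag{4}$$

*Step 2: much information forces a large score.* Fix $t$, and let $\mu=n'/160$. Let $\mathbb Q$ be the law in which $\mathcal D_t$ is not planted. Under $\mathbb Q$, the density of $p_t$ with respect to $\gamma$, given $\pi$ and the other secrets, is
$$H=\mathcal L_\pi\Big/\int\mathcal L_\pi\,d\gamma(p_t).$$
The function $\phi=\log H$ has gradient $\xi_t$. Moreover, $\phi+128\|p_t\|^2$ is convex in $p_t$, since it is a sum of logarithms of Laplace transforms, up to a constant.

We use the inequality of Bobkov, Gentil and Ledoux [17]: for $\tau>0$ and bounded measurable $\phi$,
$$\|e^{Q_\tau\phi}\|_{L^{1+\tau}(\gamma)}\le\|e^\phi\|_{L^1(\gamma)},\qquad Q_\tau\phi(p)\triangleq\inf_{p'}\Big\{\phi(p')+\frac{\|p-p'\|^2}{2\tau}\Big\}.$$
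Our $\phi$ is bounded above, so the inequality applies after truncating from below and passing to the limit. For $\tau=1/512$, the convexity above gives $Q_\tau\phi\ge\phi-\tau\|\xi_t\|^2$. Therefore
$$\int\exp\big(\tau[\phi-(1+\tau)\|\xi_t\|^2]\big)\,H\,d\gamma\le1 .$$
By Markov's inequality and a union bound over the at most $n^3$ times,
$$\mathbb Q\big(\text{at some time, }\log H>\mu\text{ and }\|\xi_t\|^2\le\mu/4\big)=o(1).\tag{5}$$

*Step 3: little information hides the planted entry.* Stop the transcript as soon as $\log H>\mu$ or $\|\xi_t\|^2>\mu/4$. Let $\ell=d\mathbb P/d\mathbb Q$.

Obtain $\mathbb Q'$ from $\mathbb Q$ by letting the clusters jointly use one independent copy of $p_t$, and letting the sets use an independent copy of $\omega_t$. Then $d\mathbb Q/d\mathbb Q'\le MH$. Lemma 10 applies to planting $\mathcal D_t$ under $\mathbb Q'$, and the likelihood ratio of that planting is the same function $\ell$. So at each time,
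$$\mathbb E_{\mathbb Q}\big[(1-\ell)_+1_{\{\log H\le\mu\}}\big]\le4Me^\mu\sqrt{n^3/\Lambda}\le e^{-cn}.$$

The quantities $H$ and $\xi_t$ change only when a cluster writes, and $\ell$ changes only when the dictionary's speaker writes. Thus the value of $\ell$ at the end of the stopped transcript equals its value at some time with $\log H\le\mu$. Summing over times, the laws of the secrets and the stopped transcript under $\mathbb P$ and $\mathbb Q$ are within $o(1)$.

*Step 4: conclusion.* Under $\mathbb Q$, the key $\omega_t$ is used only in the sets. By Lemma 10, it is announced correctly with probability at most $1/M+\eta$. By (5) and Step 3, the following two events therefore have $\mathbb P$-probability $o(1)$:

- the protocol succeeds without being stopped;
- the protocol is stopped with $\|\xi_t\|^2\le\mu/4$.

Hence $\|\xi_t\|^2$ exceeds $\mu/4$ at some time with $\mathbb P$-probability at least $\frac12$. Doob's inequality gives $\mathbb E\|\xi_t\|^2\ge\mu/8$ at the final time.

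By (4), $I\ge cTn$. Since $\log M=o(n)$, we get $kwdR\ge c'Tn$. With $T\ge cK\alpha$, this proves part (a). ∎

### D. Proof of part (b)

This part is a pointer-chasing argument; compare [18]. Give $F_D$ to $S$. Split the other agents into three groups of size at least $N/12$, holding $F_P$, $F_X$ and $F_Y$. Then (2) applies with $A=12N/|S|$.

Fix public unit vectors $c_1,\dots,c_\Lambda\in\mathbb R^{n'}$ at mutual distance at least $1$. The secrets are uniform addresses $a_t\in[\Lambda]$ and uniform keys $\omega_t$. Before planting, each $P_t(\omega)$ is an independent uniform choice among the $c_a$, and $\mathcal D_t$ gives each $c_a$ an independent uniform label. Plant in the following order:

- Step $0$ sets $P_1(1)=c_{a_1}$.
- Step $2t-1$ gives $c_{a_t}$ the label $\omega_t$ in $\mathcal D_t$.
- Step $2t$ plants $\omega_t$ in $X_t,Y_t$ and, if $t<T$, sets $P_{t+1}(\omega_t)=c_{a_{t+1}}$.

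Let $\mathbb P_j$ be the law after step $j$, and $\mathbb P_{-1}$ the unplanted law. Under $\mathbb P_{2T}$, the data are valid.

Divide time into windows of $\tau=1+\lfloor n'/(100kwd)\rfloor$ rounds. Consider one of the sets whose union is $S$; at most $N$ of them are needed. Its broadcasts during a window are determined by the dictionaries, the earlier broadcasts, and at most $n'/100$ bits arriving from outside the set during the window.

So a window can be simulated in two turns. First, the speaker for $S$ writes the response of each such set to every possible incoming string. Then the three other groups write their broadcasts round by round, reading those of $S$ from the board. In total, the speaker for $S$ writes at most $n^42^{n'/100}$ bits, and the others write at most $n^3$. Every application of Lemma 10 below therefore has error at most $\eta$.

Suppose $R\le(T-1)\tau$. Including the announcement of $\omega_T$, the simulation fits in $2T$ turns. For $j\geq1$, step $j$ changes only the inputs of the side that writes in turn $j$. Let $\ell_j$ be its likelihood ratio after $j$ turns.

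Let $\delta_j$ be the distance between $\mathbb P_j$ and $\mathbb P_{j-1}$ on the secrets and the first $j$ turns. The distance is the same on the first $j+1$ turns, because the changed side is silent in turn $j+1$. In particular, $\delta_0=0$. For $j\ge1$,
$$\delta_j=\mathbb E_{\mathbb P_{j-1}}(1-\ell_j)_+\le\delta_{j-1}+\mathbb E_{\mathbb P_{j-2}}(1-\ell_j)_+ .$$
The last expectation is the effect of applying step $j$ directly to $\mathbb P_{j-2}$. Under that law, the secrets planted by step $j$ are unused. By Lemma 10 and (3), the effect is at most $2\eta$. Thus $\delta_j\le2j\eta$.

On the secrets and the whole transcript, $\mathbb P_{2T}$ is therefore within $\delta_{2T}+\delta_{2T-1}\le8T\eta$ of $\mathbb P_{2T-2}$. Under the latter law, $\omega_T$ is independent of the transcript. The success probability is at most $1/M+8T\eta=o(1)$, a contradiction.

Hence $R>(T-1)\tau\ge cTB/(kw)$. With $T\ge cK|S|/N$, this proves part (b). ∎

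## References

[1] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block communications," arXiv:1805.10654.

[2] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block-wise gradient tracking," arXiv:1808.07252.

[3] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," *ICML*, 2021.

[4] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412.

[5] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[6] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[7] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, 2007.

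[8] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[9] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[10] S. Horváth and P. Richtárik, "A better alternative to error feedback for communication-efficient distributed learning," *ICLR*, 2021.

[11] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Inf. Syst. Secur.*, 2011.

[12] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," *STOC*, 2019.

[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

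[16] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[17] S. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, 2001.

[18] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.
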